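# A lower bound quadratic in the handicap for a Mehrotra-type algorithm with logarithmic updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Zhang and Huang proposed a Mehrotra-type algorithm for $P_*(\kappa)$ linear complementarity problems that works in the neighborhood $\mathcal N_\infty^-(1/\sigma)$, where $\sigma>4\kappa+4$. They stated that it reduces the duality gap by the factor $\exp(L)$ in $O((1+\kappa)nL)$ iterations. We prove that, with their default predictor step, the worst-case number is $\Theta(\sigma(1+\kappa)nL)$ whenever $L\ge C$ and $n\ge CL\log(\sigma(1+\kappa)n)$, for an absolute constant $C$. The lower bound holds for all feasible predictor steps, and from a point on the central path if $L\ge C\log\sigma$. The stated dependence on $\kappa$ is therefore false: $\Omega(\kappa^2)$ iterations can be needed in dimension $O(\log\kappa)$. For bounded $\kappa$ and the default step, we also show that linear growth in $\sigma$ requires dimension $\Omega(\log\sigma)$.

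**Keywords:** interior-point algorithm, linear complementarity problems, Mehrotra-type algorithm, handicap, lower bound.

## 1. Introduction

Mehrotra's predictor-corrector method [2] is widely used in practice, and several variants have polynomial complexity. Salahi, Peng and Terlaky [3] obtained one by adding a safeguard. Salahi [4] replaced the safeguard by a barrier parameter computed from a logarithmic equation. Zhou, Zhang and Huang [1] extended this technique to $P_*(\kappa)$ linear complementarity problems (LCPs). In their algorithm, one parameter $\sigma>4\kappa+4$ determines both the neighborhood and the barrier parameter. Their Theorem 3.3 states the iteration bound $O((1+\kappa)nL)$, and their experiments suggest that increasing $\sigma$ saves iterations.

The dependence on the handicap $\kappa$ matters because $\kappa$ can be exponential in $n$ [5]. The classical bounds are linear in $\kappa$ [6]. Recently, Ma, Végh and Vladu [7] showed that a short-step method reduces the gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ iterations. The best-known lower bounds concern the dimension. Todd and Ye [8] proved an $\Omega(n^{1/3})$ bound for long-step methods. Deza, Nematollahi and Terlaky [9] came close to $\sqrt n$ using redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [10] obtained exponential bounds when $L$ is exponentially large. We know of no earlier lower bound that is superlinear in $\kappa$ for an algorithm with a polynomial guarantee, or that is tight in the width of the neighborhood.

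In this paper, we determine the complexity of the algorithm of [1], with its default predictor step, in all four parameters. The estimates of [1] contain a factor $\sigma$ that disappears in the final $O$-notation. We show that this factor cannot be removed. If $L\ge C$ and $n\ge CL\log(\sigma(1+\kappa)n)$, the worst-case number of iterations is
$$\Theta\big(\sigma(1+\kappa)nL\big).$$
Since $\sigma>4\kappa+4$, this is at least quadratic in $\kappa$. In the other direction, we prove the upper bound
$$2^n\sigma^{5/6}\big(n(1+4\kappa)\log\sigma\big)^{O(1)}(1+L).$$
Thus, for bounded $\kappa$ and a fixed large $L$, linear growth in $\sigma$ sets in at dimension $\Theta(\log\sigma)$.

The examples use known devices: repeated constraints as in [9], the triangular matrix of Murty [11] up to signs, and the doubling of oscillations under repeated folding, as in [12]. The use of Bézout's theorem along a central path follows [13]. Two features of the algorithm then make the examples work. Its long steps drive certain products $x_is_i$ down to the level $x^Ts/(\sigma n)$, and its small barrier parameter cannot raise them quickly afterwards.

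Section 2 recalls the algorithm. Section 3 proves the upper bounds, and Section 4 constructs and analyzes the examples. Section 5 contains final remarks.

Operations on vectors are componentwise, and we use the following notation:
$$e=(1,\dots,1)^T,\qquad \lambda=1+4\kappa,\qquad \gamma=1/\sigma,\qquad \Lambda=\sigma\lambda n,$$
$$p=xs,\qquad v=\sqrt{xs},\qquad \theta=\tfrac12\log(x/s),\qquad \mu=x^Ts/n.$$

## 2. The algorithm

Let $n\ge2$. A matrix $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$ matrix if, for every $u\in\mathbb R^n$,
$$\lambda\sum_{u_i(Mu)_i>0}u_i(Mu)_i+\sum_{u_i(Mu)_i<0}u_i(Mu)_i\ge0 .$$
The LCP asks for $(x,s)\ge0$ with $s=Mx+q$ and $xs=0$. A pair with $s=Mx+q$ and $(x,s)>0$ is *strictly feasible*. The neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible pairs with $p\ge\gamma\mu e$.

We allow every $\sigma>4$, which includes the range used in [1].

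**Algorithm 1** ([1]). Start at $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$. While $x^Ts\ge\epsilon$, do the following.

1. Solve $M\Delta x^a=\Delta s^a$, $s\Delta x^a+x\Delta s^a=-p$. Choose $\alpha_a\in[0,1]$ with $(x,s)+\alpha_a(\Delta x^a,\Delta s^a)\ge0$.
2. With $\mu_h=(p_1\cdots p_n)^{1/n}$, find the smaller positive root $\mu_t$ of $\mu/\mu_t+\log(\mu_t/\mu_h)=\sigma$.
3. Solve
$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=b:=g-p,\qquad g:=\mu_te-\alpha_a^2\Delta x^a\Delta s^a .$$
4. Move to $(x(\alpha),s(\alpha))=(x,s)+\alpha(\Delta x,\Delta s)$, where $\alpha=\alpha_c$ is the largest value in $(0,1]$ for which this point lies in $\mathcal N_\infty^-(\gamma)$.

If the supremum in Step 4 is not attained, the limit point solves the LCP and the algorithm stops there.

The pseudocode in [1] takes the largest feasible $\alpha_a$. The analysis in [1] takes the *default step* $\alpha_a=\Lambda^{-1/2}$. Our upper bounds concern the default step, while our lower bound covers every choice allowed in Step 1.

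Write $\epsilon=\exp(-L)(x^0)^Ts^0$, and let $T$ be the number of iterations. We set $T=\infty$ if the stopping test is never met.

**Lemma 2.1.** *In every iteration,*
$$\tfrac12\gamma\mu\le\mu_t\le\gamma\mu,\qquad -\tfrac54p\le b\le\mu_te\le p. \tag{1}$$
*If $(x(\alpha),s(\alpha))>0$, then*
$$v(\alpha)\cosh(\theta(\alpha)-\theta)=v+\frac{\alpha b}{2v}. \tag{2}$$
*Consequently, for every coordinate $i$ and consecutive iterates $k_0,\dots,k_1$ with corrector steps $\alpha_k$,*
$$\sum_{k=k_0}^{k_1-1}\log\cosh(\theta_i^{k+1}-\theta_i^k)\le\frac12\sum_{k=k_0}^{k_1-1}\alpha_k+\log\frac{v_i^{k_0}}{v_i^{k_1}}. \tag{3}$$

**Proof.** The ratio $\mu/\mu_t$ is the larger root of $u-\log u+\log(\mu/\mu_h)=\sigma$. Since $1\le\mu/\mu_h\le\sigma$, this root lies in $[\sigma,2\sigma]$, as observed in [4].

The predictor equation gives $\Delta x^a\Delta s^a\le p/4$. Feasibility of the predictor step gives $(1-\alpha_a)p+\alpha_a^2\Delta x^a\Delta s^a\ge0$. These two inequalities yield the bounds on $b$.

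Both sides of (2) equal $\frac v2\big(x(\alpha)/x+s(\alpha)/s\big)$. Taking logarithms in (2), using $b\le p$ and summing gives (3). □

## 3. Complexity analysis

Throughout this section, $M$ is a $P_*(\kappa)$ matrix and the default step is used.

**Lemma 3.1.** *Let $u,\theta\in\mathbb R^n$, $U=\exp(-\theta)u$ and $W=\exp(\theta)Mu$. Then $\|U-W\|\le\sqrt\lambda\,\|U+W\|$.*

**Proof.** We have $u_i(Mu)_i=U_iW_i\le(U_i+W_i)^2/4$. Hence $U^TW\ge-\kappa\|U+W\|^2$. Now use $\|U-W\|^2=\|U+W\|^2-4U^TW$. □

For the corrector, Lemma 3.1 applies with $U=v\Delta x/x$, $W=v\Delta s/s$ and $U+W=b/v$. For the predictor, we put
$$a=\frac v2\Big(\frac{\Delta x^a}{x}-\frac{\Delta s^a}{s}\Big),\qquad V=\|a/v\|_\infty .$$
Then $\|a\|\le\frac12\sqrt{\lambda n\mu}$, and $V\le\frac12\sqrt\Lambda$ in the neighborhood.

The next lemma is a local form of the estimates in [1].

**Lemma 3.2.** *The default step is feasible, and*
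$$\tfrac14\gamma\mu e\le g\le\tfrac54\gamma\mu e,\qquad \alpha_c\ge\frac1{16(V+\sqrt{\lambda n})^2},\qquad \mu(\alpha_c)\le\Big(1-\frac{\alpha_c}4\Big)\mu .$$

**Proof.** Since $\Delta x^a\Delta s^a=p/4-a^2$, we have
$$\alpha_a^2|\Delta x_i^a\Delta s_i^a|\le\gamma\mu/4,\qquad \alpha_a^2(\Delta x^a)^T\Delta s^a\ge-\gamma\mu/4 .$$
As $\alpha_a\le\frac12$, all products stay positive along the predictor step, so it is feasible. The bounds on $g$ follow from (1). The mean $\bar g$ of the entries of $g$ satisfies $\bar g\le\mu_t+\gamma\mu/8$, and therefore $g_i-\gamma\bar g\ge\frac3{32}\gamma\mu$.

Put $\bar V=V+\sqrt{\lambda n}$. Applying Lemma 3.1 to the difference of the two directions gives $|U-W|\le2\bar Vv$ for the corrector. Together with (1), this yields
$$-\bar V^2p\le\Delta x\Delta s\le\tfrac{25}{64}p .$$
Since $p(\alpha)=(1-\alpha)p+\alpha g+\alpha^2\Delta x\Delta s$, we obtain
$$p_i(\alpha)-\gamma\mu(\alpha)\ge(1-\alpha-\alpha^2\bar V^2)(p_i-\gamma\mu)+\alpha\gamma\mu\Big(\tfrac3{32}-\alpha\bar V^2-\tfrac{25}{64}\alpha\Big).$$
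For $0\le\alpha\le1/(16\bar V^2)$, the right side is nonnegative and $p(\alpha)>0$. This proves the bound on $\alpha_c$. Finally, for $\alpha\le1$,
$$\mu(\alpha)\le\big(1-\alpha+\tfrac9{32}\alpha+\tfrac{25}{64}\alpha^2\big)\mu\le(1-\alpha/4)\mu. \qquad\square$$

Since $V+\sqrt{\lambda n}\le\sqrt\Lambda$, we obtain the bound that the argument of [1] actually gives.

**Theorem 3.1.** *With the default step and any $\sigma>4$, we have $T\le64\,\sigma(1+4\kappa)nL+1$.*

To improve this in low dimension, we compare the iterates with weighted central paths.

**Lemma 3.3.** *For two strictly feasible points, put $\delta=\theta'-\theta$. Then*
$$2\sqrt{v_iv_i'}\,|\sinh(\delta_i/2)|\le\sqrt{2\lambda}\,\|v'-v\| . \tag{4}$$
*If $\|\delta\|_\infty\le1$, then also*
$$\|a'-a\|\le2\sqrt\lambda\,\|a'\|\,\|\delta\|_\infty . \tag{5}$$

**Proof.** We have
$$(x_i'-x_i)(s_i'-s_i)=(v_i'-v_i)^2-4v_iv_i'\sinh^2(\delta_i/2).$$
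By the $P_*(\kappa)$ property, each of these numbers is at least $-\lambda\|v'-v\|^2$. This gives (4).

The predictor equations can be written as $M(a\exp\theta)+a\exp(-\theta)=-q/2$. Apply Lemma 3.1 to $u=a'\exp\theta'-a\exp\theta$. Here $U+W=2a'\sinh\delta$ and $U-W=2a'\cosh\delta-2a$. Hence $\|a'\cosh\delta-a\|\le\sqrt\lambda\|a'\sinh\delta\|$, which implies (5). □

If a $P_*(\kappa)$ LCP has a strictly feasible point, then every positive vector equals $xs$ for exactly one strictly feasible point, and this point depends smoothly on the vector [6].

**Lemma 3.4.** *Let $(x,s)\in\mathcal N_\infty^-(\gamma)$, and consider the curve of strictly feasible points with $v(t)=\exp(-t/2)v$. Then $\dot\theta(t)=a(t)/v(t)$ and*
$$\int_0^2\|\dot\theta(t)\|_\infty\,dt=O(2^nn\log\Lambda).$$

**Proof.** The derivative of the curve solves the predictor system, which gives the formula for $\dot\theta$. By (4), each $\theta_i$ ranges over an interval of length $O(\log\Lambda)$.

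Let $c$ be a regular value of $\theta_i$. Each $t$ with $\theta_i(t)=c$ gives a solution $(X,\rho)=(x(t),\exp(-t))$ of
$$X(MX+q)=\rho p,\qquad X_i=\exp(2c)(MX+q)_i .$$
This solution is nonsingular, because the Newton matrix is nonsingular and $\dot\theta_i(t)\neq0$. The system has $n$ quadratic equations and one linear equation, so Bézout's theorem allows at most $2^n$ such solutions.

Almost every value is regular, and $\int|\dot\theta_i|\,dt$ is the integral over $c$ of the number of preimages of $c$. Summing over $i$ completes the proof. □

**Theorem 3.2.** *There is an absolute constant $C$ such that, with the default step and any $\sigma>4$,*
$$T\le2^n\sigma^{5/6}(n\lambda\log\sigma)^{C}(1+L).$$

**Proof.** Let $O^*$ hide fixed powers of $n\lambda\log\sigma$. After scaling $x$, $s$ and $q$ by a common factor, it suffices to count the steps whose two endpoints satisfy $\frac12<\mu\le1$.

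*Deviation in one step.* Put $\delta^k=\theta^{k+1}-\theta^k$ and $h_k=\max_i\tanh(|\delta_i^k|/2)$. Lemma 3.2 gives $\sum\alpha_k<3$. Since $\tanh^2(u/2)\le\frac12\log\cosh u$, inequality (3) gives
$$\sum_k(\alpha_k+h_k^2)=O^*(1). \tag{6}$$
For the corrector, $v^{k+1}\sinh\delta^k=\alpha_k(U-W)/2$ and $\|U-W\|=O^*(1)$. By (2),
$$v^{k+1}-\Big(1-\frac{\alpha_k}2\Big)v^k=\frac{\alpha_kg}{2v^k}-\frac{\alpha_k}2(U-W)\tanh\frac{\delta^k}2 .$$
Consequently,
$$\big\|v^{k+1}-(1-\alpha_k/2)v^k\big\|=O^*\big(\alpha_k(\sigma^{-1/2}+h_k)\big). \tag{7}$$

*Division into levels and windows.* Let $\Gamma$ be a sufficiently large fixed power of $n\lambda\log\sigma$. By Lemma 3.2, there are $O^*(\sigma^{5/6})$ steps with $V_k<\Gamma\sigma^{5/12}$. The other steps fall into $O^*(1)$ levels $Y\le V_k<2Y$, where $\Gamma\sigma^{5/12}\le Y\le\sqrt\Lambda$.

Fix a level, and put
$$\tau=\Gamma^{-1}(Y/\sigma)^{2/3}\le1,\qquad\beta=1/(144Y^2).$$
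Every step of this level has $\alpha_k\ge\beta$. By (6), only $O^*(1/\tau)$ steps have $\alpha_k+h_k^2>\tau$. Discard them, and divide all remaining steps into $O^*(1/\tau)$ windows of consecutive steps with $\sum(\alpha_k+h_k^2)\le\tau$.

*Counting within a window.* Start the curve of Lemma 3.4 at the first iterate $k_0$ of a window. Define $t_k$ by
$$\exp(-t_k/2)=\prod_{j=k_0}^{k-1}(1-\alpha_j/2).$$
Then $\alpha_k\le t_{k+1}-t_k\le2\alpha_k$. Hence the intervals $[t_k,t_k+\beta)$ belonging to steps of our level are disjoint subsets of $[0,2]$. For $t$ in such an interval, (7) gives
$$\|v^k-v(t)\|=O^*\big(\tau^{3/2}+\tau\sigma^{-1/2}+Y^{-2}\big)=O^*\Big(\frac{Y}{\Gamma\sigma}\Big).$$
The hidden factor here does not depend on $\Gamma$.

All entries of $v^k$ and $v(t)$ are $\Omega(\sigma^{-1/2})$. By (4) and (5), both $\|\theta^k-\theta(t)\|_\infty$ and $\|a^k-a(t)\|$ are therefore $O^*(Y/(\Gamma\sqrt\sigma))$. The first is at most $1$ for large $\Gamma$, as (5) requires.

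Choose $i$ with $|a_i^k|\ge Yv_i^k$. For large $\Gamma$, we get $|a_i(t)|\ge Yv_i^k/2$ and $v_i(t)\le2v_i^k$. Thus $\|\dot\theta(t)\|_\infty\ge Y/4$ throughout the interval.

Each step of the level therefore contributes at least $\beta Y/4=1/(576Y)$ to the integral in Lemma 3.4, so a window contains $O^*(2^nY)$ such steps. Including the discarded steps, the level contains
$$O^*(2^nY/\tau)=O^*(2^nY^{1/3}\sigma^{2/3})=O^*(2^n\sigma^{5/6})$$
steps. □

## 4. Worst-case examples

In this section, $\alpha_a$ is any value allowed in Step 1, and it may change from one iteration to the next. We fix the absolute constants
$$\eta=10^{-3},\qquad H=10^4,\qquad D=486H^4,\qquad J=\lceil\log_2(2D)\rceil,$$
$$R=9H^23^J,\qquad B=9D(54R^2)^2,\qquad\delta_0=\frac{\eta}{2BR^3}.$$

**Example 4.1.** Let $m\ge2$ and $d\ge1$ be integers with $m(d+1)\le\delta_0n$. Put
$$N=n-m(d+1),\qquad A=2\sqrt{\lambda N},\qquad\tau_k=R^{-k}.$$
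Note that $A^2\ge\lambda n$. The first $N$ coordinates form the *clock*:
$$s_i=x_i\quad(1\le i\le N),\qquad w_0=\frac AN\sum_{i=1}^Nx_i .$$
The other coordinates are *gates*, arranged in blocks $k=1,\dots,m$. Block $k$ begins with a *switch*,
$$s_{k0}=2x_{k0}-(w_{k-1}-8\tau_k),\qquad y_{k0}=6\tau_k-s_{k0}.$$
It continues with $d$ *folds*,
$$s_{kj}=x_{kj}-y_{k,j-1},\qquad y_{kj}=x_{kj}+s_{kj}-2^{-j}\tau_k\qquad(1\le j\le d).$$
Its output is $w_k=(1+2^{-d})\tau_k-y_{kd}$.

The symbols $w$ and $y$ abbreviate affine functions of $x$. These equations define $s=Mx+q$, where $M$ is lower triangular with positive diagonal. Solving one quadratic equation per coordinate, in order, gives a strictly feasible point with any prescribed positive products.

To see what a block does, set its products to zero. Then
$$y_{k0}=\min\{w_{k-1},8\tau_k\}-2\tau_k,\qquad y_{kj}=|y_{k,j-1}|-2^{-j}\tau_k . \tag{8}$$
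In particular,
$$w_k=w_{k-1}\ \text{ if }w_{k-1}\le\tau_k,\qquad w_k=-4\tau_k\ \text{ if }w_{k-1}\ge8\tau_k . \tag{9}$$
As $w_0$ decreases, each block in turn sees its input sweep through the folds. Between two sweeps, the algorithm will take long steps that make the products of the folds small.

**Lemma 4.1.** *The matrix $M$ is a $P_*(\kappa)$ matrix.*

**Proof.** Let $\Delta s=M\Delta x$. The defining equations give
$$4\Delta x_{k0}\Delta s_{k0}\ge\Delta y_{k0}^2-\Delta w_{k-1}^2,\qquad 4\Delta x_{kj}\Delta s_{kj}=\Delta y_{kj}^2-\Delta y_{k,j-1}^2 .$$
Since $\Delta w_k=-\Delta y_{kd}$, the sum over all gates telescopes. By the Cauchy–Schwarz inequality,
$$\sum_{\text{gates}}\Delta x_i\Delta s_i\ge-\tfrac14\Delta w_0^2\ge-\lambda\sum_{i\le N}\Delta x_i\Delta s_i .$$
Every clock term is nonnegative, so the claim follows. □

We start with $x_i=s_i=z_0:=1/(HA)$ on the clock and $p_i=\pi_0z_0^2$ on all gates, where $\pi_0\in\{\gamma,1\}$. Both points lie in $\mathcal N_\infty^-(\gamma)$. For $\pi_0=1$, the point is on the central path.

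All clock variables keep a common value $z$. We write $t=w_0=Az$ and $\pi_i=p_i/z^2$. An iterate is *controlled* if $\pi_i\le B$ for every gate. At a controlled iterate,
$$(1-\eta)z^2\le\mu\le(1+\eta)z^2. \tag{10}$$
The predictor has $\Delta z^a=-z/2$. The corrector has $\Delta z=\zeta z$, where
$$\zeta=\frac12\Big(\frac{\mu_t}{z^2}-1-\frac{\alpha_a^2}4\Big)\in\big[-\tfrac58,\,-0.37\big]. \tag{11}$$
Thus $z$ decreases, and each step retains at least $3/8$ of its value.

**Lemma 4.2.** *Along consecutive steps taken from controlled iterates, no product exceeds six times its value at the first of these iterates. This includes points between iterates.*

**Proof.** By (1), (2) and (10), a step of size $\alpha$ increases $v_i$ by at most $\frac\alpha2\sqrt{\gamma\mu}\le0.51\alpha\sqrt\gamma\,z$. By (11), it decreases $z$ by at least $0.37\alpha z$. The total increase of $v_i$ is therefore at most $1.38\sqrt\gamma$ times the initial $z$. This is at most $1.4$ times the initial $v_i$, and $2.4^2<6$. □

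The periods between sweeps are the zones
$$Q_k=\{H\tau_k\le t\le\tau_{k-1}/H\},\qquad k=1,\dots,m .$$
For a gate, put $\tilde x=2x$ if it is a switch and $\tilde x=x$ if it is a fold. Call $u=\tilde x-s$ its *argument*. Let $\ell$ and $r$ be the larger and the smaller of $\tilde x$ and $s$, and let $\Delta\ell$ and $\Delta r$ be the corresponding components of a direction. Hats denote the values computed from (8) with the same $t$.

**Lemma 4.3.** *Consider a controlled iterate in $Q_k$.*

(i) *Every gate has $|u-\hat u|\le\eta\tau_k$.*

(ii) *Every gate other than switch $k$ has $|\Delta\ell/\ell|\le\eta$, for both the predictor and the corrector.*

(iii) *Switch $k$ has $|\Delta\ell/\ell-\zeta|\le\eta$ for the corrector.*

**Proof.** By (8) and (9), the ideal arguments behave as follows.

- Before block $k$, we have $|\hat u|\ge(H-1)t$ and $d\hat u/dt=\pm1$.
- At switch $k$, we have $\hat u=t-8\tau_k$.
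- After switch $k$, we have $|\hat u|\ge4\tau_k$ and $d\hat u/dt=0$.

In all cases $|\hat u|\ge4\tau_k$.

The actual gates satisfy $\ell-r=|u|$. A switch has $s=\max\{-u,0\}+r$, and a fold has $x+s=|u|+2r$. Thus each gate applies its ideal map, which is 1-Lipschitz, and adds an error of at most $2r$. If $u$ and $\hat u$ have the same sign, then for a direction the gate applies the derivative of the ideal map and adds an error of at most $2|\Delta r|$.

Fix either direction. We show by induction along the gates that
$$|u-\hat u|\le\eta\tau_k,\qquad\Big|\Delta u-\frac{d\hat u}{dt}\Delta t\Big|\le\eta\tau_k . \tag{12}$$
Suppose that (12) holds at a gate. Then $u$ has the sign of $\hat u$, $\ell\ge3\tau_k$, and $|\Delta u|\le2R\tau_k$. Since $\ell r\le2Bz^2$ and $z\le R\tau_k/A$, we have $r\le BR^2\tau_k/n$.

The Newton equation gives $|\ell\Delta r+r\Delta\ell|\le\frac54\ell r$, and $\Delta\ell=\Delta r\pm\Delta u$. Hence
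$$|\Delta r|\le r\big(\tfrac54+|\Delta u|/\ell\big)\le Rr\le BR^3\tau_k/n .$$
There are at most $\delta_0n$ gates, so the accumulated errors never exceed $2\delta_0BR^3\tau_k=\eta\tau_k$. This proves (12) and (i).

The same count shows that $\ell$ and $\Delta\ell$ are within $\eta\tau_k$ of $|\hat u|$ and $(d|\hat u|/dt)\Delta t$, respectively. Before block $k$, this gives $|\Delta\ell/\ell|\le1/(H-2)$. After switch $k$, it gives $|\Delta\ell/\ell|\le\eta/3$. At switch $k$, the corrector has $|\ell-t|\le9t/H$ and $|\Delta\ell-\zeta t|\le t/H$, so $|\Delta\ell/\ell-\zeta|\le7/H$. □

**Lemma 4.4.** *At a controlled iterate in $Q_k$, we have $\alpha_c\ge0.95$. For every gate other than switch $k$, the next iterate satisfies*
$$\pi_i^+\le\tfrac12\pi_i+8\gamma . \tag{13}$$

**Proof.** Put $\xi=\Delta\ell/\ell$. The other variable of the gate has relative change $b_i/p_i-\xi$ in the corrector, and the analogous statement holds for the predictor. For a gate other than switch $k$, Lemma 4.3 therefore bounds both $|\Delta x_i\Delta s_i|$ and $|\Delta x_i^a\Delta s_i^a|$ by $2\eta p_i$. Hence
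$$\big|p_i(\alpha)-(1-\alpha)p_i-\alpha\mu_t\big|\le4\eta p_i\qquad(0\le\alpha\le1). \tag{14}$$

Take $\alpha=0.95$ and put $\chi=1+\alpha\zeta\in[0.4,0.65]$. Every coordinate has $p_i(\alpha)\le p_i(1+\alpha b_i/(2p_i))^2\le\frac94p_i$. It follows that
$$\mu(\alpha)\le(\chi^2+\eta)z^2\le0.43z^2 .$$
We check that each product is at least $\gamma\mu(\alpha)$. This is clear for the clock, whose products equal $\chi^2z^2$. For the gates covered by (14), we have $p_i(\alpha)\ge0.95\mu_t\ge0.47\gamma z^2$.

For switch $k$, the inequality $\Delta x_i^a\Delta s_i^a\le p_i/4$ and (11) give $b_i/p_i\ge2\zeta+\mu_t/p_i-\mu_t/z^2$. By Lemma 4.3(iii),
$$p_i(\alpha)\ge(\chi-\eta)\Big[p_i\Big(\chi-\eta-\frac{\alpha\mu_t}{z^2}\Big)+\alpha\mu_t\Big].$$
The coefficient of $p_i$ is positive. Using $p_i\ge(1-\eta)\gamma z^2$, $\gamma<\frac14$ and $\mu_t\ge\frac12(1-\eta)\gamma z^2$, we obtain
$$p_i(\alpha)\ge(\chi-\eta)(\chi+0.35)\gamma z^2\ge(\chi^2+\eta)\gamma z^2 .$$

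In each gate, the larger variable stays positive and the product is positive. The trial point thus belongs to the neighborhood, so $\alpha_c\ge0.95$.

Finally, (14) gives $p_i^+\le0.054p_i+\mu_t$. Together with $z^+\ge\frac38z$, this proves (13). □

Let $\nu_k$ be the first iteration at which $t\le\tau_{k-1}/H$, so that $\nu_1=0$. We may assume that $\nu_m$ is reached, because otherwise the proof of Theorem 4.1 gives $T=\infty$.

**Lemma 4.5.** *All iterates up to $\nu_m$ are controlled, and iterate $\nu_k$ lies in $Q_k$. At that iterate, every fold satisfies*
$$\pi_i\le2^{1-k}\pi_0+32D\gamma . \tag{15}$$

**Proof.** We use induction on the iterations. Each estimate below needs only that the earlier iterates are controlled.

A step divides $t$ by less than $3$. Hence iterate $\nu_k$ has $t\ge\tau_{k-1}/(3H)$ and lies in $Q_k$. The last iterate in $Q_k$ has $t<3H\tau_k$. By the choice of $R$, at least $J$ steps separate these two iterates.

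Fix a gate, and let $P_k$ be its value of $\pi_i$ at iteration $\nu_k$. Between $\nu_k$ and $\nu_{k+1}$, the clock falls by a factor of at most $3R$. Lemma 4.2 therefore gives
$$\pi_i\le54R^2P_k\quad\text{throughout this period.} \tag{16}$$

Suppose that the gate is not switch $k$. By (13), its ratio at the last iterate in $Q_k$ is at most $2^{-J}P_k+16\gamma$. From there to $\nu_{k+1}$, the clock falls by a factor of at most $9H^2$. By Lemma 4.2, the ratio grows by a factor of at most $6(9H^2)^2=D$. Thus
$$P_{k+1}\le\tfrac12P_k+16D\gamma . \tag{17}$$

For a fold, (17) holds for every $k$, which proves (15). For a switch, it holds for all but one $k$, and (16) covers the exception. Since $\pi_0\le1$ and $\gamma<\frac14$, every gate has $P_k\le54R^2\cdot9D$. Applying (16) once more gives $\pi_i\le B$. □

We now count the iterations in one sweep.

**Lemma 4.6.** *There is an absolute constant $c_1>0$ with the following property. If $k<m$ and $2^{1-k}\pi_0\le\gamma$, then*
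$$\nu_{k+1}-\nu_k\ge c_1\min\{\Lambda,4^d\}.$$

**Proof.** Put $\Lambda'=\min\{\Lambda,4^d\}$ and $K=30R\sqrt D$. We may assume that $\sqrt{\Lambda'}\ge2K$, since otherwise one iteration suffices for the claim.

Consider the polygonal path from iterate $\nu_k$ to iterate $\nu_{k+1}$. At its start, every fold has $\pi_i\le33D\gamma$ by (15). By Lemma 4.2, along the entire path every fold has
$$2v_i\le\rho:=K\tau_k/\sqrt{\Lambda'} .$$

Say that a function makes $f$ *swings of amplitude* $\beta>0$ if, at $f+1$ successive points of the path, its values are alternately at least $\beta$ and at most $-\beta$, in either order. Put $\beta_j=2^{-j}\tau_k-\rho$.

By Lemma 4.3(i), we have $y_{k0}\ge5\tau_k$ at the start of the path and $y_{k0}\le-\tau_k$ at its end. Hence $y_{k0}$ makes one swing of amplitude $\beta_0$. At every point of the path,
$$y_{kj}=\sqrt{y_{k,j-1}^2+4p_{kj}}-2^{-j}\tau_k .$$
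Thus $y_{kj}\ge\beta_j$ wherever $|y_{k,j-1}|\ge\beta_{j-1}$, and $y_{kj}\le-\beta_j$ wherever $y_{k,j-1}=0$. By induction and the intermediate value theorem, $y_{kj}$ makes $2^j$ swings of amplitude $\beta_j$ as long as $\beta_j>0$.

Choose $j$ with $2^j\le\sqrt{\Lambda'}/(2K)<2^{j+1}$. Then $j<d$ and $\beta_j\ge\rho$. Let $i$ be fold $j+1$ of block $k$. Since
$$y_{kj}=x_i-s_i=2v_i\sinh\theta_i ,$$
each swing changes $\theta_i$ by at least $2\operatorname{arsinh}1>1$. On each segment, $x_i/s_i$ is a ratio of positive affine functions and is therefore monotone. Summing over the steps of the path gives
$$\sum_\nu|\theta_i^{\nu+1}-\theta_i^\nu|\ge2^j>\frac{\sqrt{\Lambda'}}{4K}. \tag{18}$$

On the other hand, the clock falls by a factor of at most $3R$, so (11) gives $\sum_\nu\alpha_\nu\le\log(3R)/0.37$. Moreover, $\pi_i\le33D\gamma$ at the start and $\pi_i\ge(1-\eta)\gamma$ at the end. The right side of (3) is therefore bounded by an absolute constant.

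In particular, each increment of $\theta_i$ is bounded by an absolute constant. On a bounded interval, $u^2=O(\log\cosh u)$. Hence
$$\sum_\nu(\theta_i^{\nu+1}-\theta_i^\nu)^2\le E \tag{19}$$
for an absolute constant $E$. By (18), (19) and the Cauchy–Schwarz inequality, the path has at least $\Lambda'/(16K^2E)$ steps. □

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let*
$$\kappa\ge0,\qquad\bar\sigma>4,\qquad L\ge C_0,\qquad n\ge C_0L\log(\bar\sigma\lambda n).$$
*Then there is a $P_*(\kappa)$ LCP of dimension $n$ such that, for every $\sigma>4$, some starting point in $\mathcal N_\infty^-(1/\sigma)$ gives*
$$T\ge c_0\min\{\sigma,\bar\sigma\}\,(1+4\kappa)\,nL$$
*for all feasible choices of the predictor steps. If $L\ge C_0\log\sigma$, the starting point may be taken to be a point of the central path that does not depend on $\sigma$.*

**Proof.** Use Example 4.1 with
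$$m=\Big\lfloor\frac{L}{2\log R}\Big\rfloor,\qquad d=\big\lceil\tfrac12\log_2(\bar\sigma\lambda n)\big\rceil .$$
For large $C_0$, we have $m\ge2$ and $m(d+1)\le\delta_0n$.

Up to iteration $\nu_m$, we have $z\ge z_0R^{1-m}/3$. By (10), the gap remains above $R^{-2m}(x^0)^Ts^0\ge\epsilon$. Hence $T\ge\nu_m$.

For $\pi_0=\gamma$, Lemma 4.6 applies to all $m-1=\Omega(L)$ sweeps. For $\pi_0=1$, it applies whenever $1+\log_2\sigma\le k<m$. There are $\Omega(L)$ such values of $k$ if $L\ge C_0\log\sigma$. Each of these sweeps takes at least $c_1\min\{\sigma,\bar\sigma\}\lambda n$ iterations. □

Taking $\bar\sigma=\sigma$ and using Theorem 3.1 gives the exact order.

**Corollary 4.1.** *Let $\sigma>4$, $L\ge C_0$ and $n\ge C_0L\log(\sigma\lambda n)$. With the default step, the worst-case number of iterations is $\Theta(\sigma(1+\kappa)nL)$. For $\sigma=4\kappa+5$, it is $\Theta((1+\kappa)^2nL)$.*

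Taking $\bar\sigma=4\kappa+4$ and $L=C_0$ gives the next statement.

**Corollary 4.2.** *For every $\kappa\ge2$, there is a $P_*(\kappa)$ LCP of dimension $O(\log\kappa)$ with the following property. For every $\sigma>4\kappa+4$ and all feasible predictor steps, Algorithm 1 needs $\Omega(\kappa^2)$ iterations, from a suitable starting point, to reduce the gap by the constant factor $\exp(C_0)$.*

Thus Theorem 3.3 of [1] is false as a bound in $\kappa$. No bound of the form $(1+\kappa)^{c}\operatorname{poly}(n,L)$ with $c<2$ can replace it. For $\sigma=4\kappa+5$, the same conclusion holds from the central path, with $L=O(\log\kappa)$ and $n=O(\log^2\kappa)$. On those instances, the method of [7] needs only $\sqrt\kappa\,(\log\kappa)^{O(1)}$ iterations.

Finally, Theorems 3.2 and 4.1 locate the dimension at which the factor $\sigma$ appears.

**Corollary 4.3.** *Fix $\kappa\ge0$ and $L\ge C_0$, and use the default step. There is a constant $C_1=C_1(\kappa,L)$ such that, for all sufficiently large $\sigma$, the worst-case number of iterations is $\Theta(\sigma n)$ if $n\ge C_1\log\sigma$, and at most $\sigma^{0.94}$ if $n\le\frac1{10}\log_2\sigma$.*

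## 5. Concluding remarks

The factor $\sigma$ in the analysis of [1] is part of the true worst-case complexity. This holds even for $\kappa=0$. In that case, Theorems 3.1 and 4.1 give a single monotone LCP and a single central starting point for which the iteration count with the default step is proportional to $\sigma$, up to absolute constants, throughout a prescribed range $4<\sigma\le\bar\sigma$. Our constants are very large, so this is consistent with the experiments in [1], which use $\sigma\le8$.

With the default step, the algorithm is easily repaired. Theorem 3.1 does not need $\sigma>4\kappa+4$, so the choice $\sigma=5$ gives $O((1+\kappa)nL)$ iterations for $L\ge1$. Corollary 4.1 shows that this bound is tight in its stated range. The examples themselves are easy for other methods. They are triangular, and multiplying the clock rows by $\lambda$ makes them monotone, an instance of the rescaling studied in [14].

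Three questions remain open. We have no matching upper bound for the largest feasible predictor step. We do not know the best exponent of $\sigma$ in fixed dimension, where Theorem 3.2 gives $5/6$. We also do not know whether $\Omega(\kappa^2)$ iterations can occur in bounded dimension when $\sigma$ is of order $\kappa$.

## References

[1] Y. Zhou, M. Zhang, F. Huang, *A Mehrotra-type algorithm with logarithmic updating technique for $P_*(\kappa)$ linear complementarity problems*, Ital. J. Pure Appl. Math., 50 (2023), 682-695.

[2] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM J. Optim., 2 (1992), 575-601.

[3] M. Salahi, J. Peng, T. Terlaky, *On Mehrotra-type predictor-corrector algorithms*, SIAM J. Optim., 18 (2007), 1377-1397.

[4] M. Salahi, *New barrier parameter updating technique in Mehrotra-type algorithm*, Bull. Iran. Math. Soc., 36 (2010), 99-108.

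[5] E. de Klerk, M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), 383-402.

[6] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[7] H. Ma, L. A. Végh, A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[8] M. J. Todd, Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), 233-252.

[9] A. Deza, E. Nematollahi, T. Terlaky, *How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), 1-14.

[10] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), 140-178.

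[11] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Program. Study, 7 (1978), 61-73.

[12] M. Telgarsky, *Benefits of depth in neural networks*, Proceedings of COLT, 2016, 1517-1539.

[13] J.-P. Dedieu, G. Malajovich, M. Shub, *On the curvature of the central path of linear programming theory*, Found. Comput. Math., 5 (2005), 145-171.

[14] M. E.-Nagy, L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.
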